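# How Many Kronecker Terms Does a Stable Covariance Neural Network Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker coVariance Neural Networks (KVNNs) write a spatiotemporal covariance as a sum of $R$ Kronecker products and learn one filter per term. For windows of length $T$, they are known to be stable to sampling errors with $R=2T-1$ lag terms, while their low-rank version has no guarantee. We prove that this gap is unavoidable. Even on well-conditioned stationary covariances of separation rank five, every deterministic way of choosing fewer than $2T-1$ terms is inaccurate or unstable, with worst-case probability at least $1/2$ at every sample size. Without stationarity, the exact threshold is $T^2$. The obstruction is topological, and a reusable random seed circumvents it. We construct a seeded low-rank KVNN that is stable without any spectral gap. With $M$ samples and separation rank $\rho$, it fails with probability $\mathcal O(M^{-(R-\rho+1)})$, and we prove that this exponent is optimal in the low-rank regime.

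**Index Terms:** Covariance Neural Networks, Kronecker Decompositions, Stability, Borsuk–Ulam Theorem

## I. INTRODUCTION

Principal components of a time series can change abruptly under resampling when covariance eigenvalues are close. Covariance neural networks avoid this by filtering with the covariance itself [2], [3]. Cavallo, Georgoutsos and Isufi [1] extended the idea to delayed correlations through KVNNs, which filter each term of a Kronecker representation separately.

They give two implementations. KVNN-S uses $2T-1$ fixed temporal matrices and has a stability bound free of spectral gaps. KVNN-LR extracts a few terms with a singular value decomposition (SVD). It needs fewer parameters and wins most often in their experiments, but they leave its stability unanalyzed. They observe that it is less stable than KVNN-S and attribute this to the SVD.

This raises the question of whether a better factorization can be both short and stable. We answer it for all factorizations and all estimators. Without a random seed, not one of the $2T-1$ terms can be saved. With a seed, the number of terms can equal the separation rank, and each further term gains exactly one power of the sample size in reliability.

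**Related works.** Sums of Kronecker products are fitted by rearranging the covariance into a low-rank matrix [4]. The guarantees in [5], [6] concern the sum, whereas a KVNN depends on the individual terms. The perturbation analysis of the SVD terms in [7] requires gaps between singular values.

Topological explanations of statistical instability go back to Ellis, who showed that plane-fitting methods have singularities and bounded the dimension of the singular set [8], [9]. Related obstructions are known for canonicalization in equivariant learning [10] and for frames of vector bundles [11]. The simplest instance of our obstruction is the classical fact that a plane bundle with non-torsion Euler class does not split into lines. These results do not determine the number of Kronecker terms, since terms may be redundant, may vanish, and need not have continuous factors. We take the idea of a shared seed from replicable learning [12], where Borsuk–Ulam arguments have also been used for lower bounds [13]. Gaussian sketching is standard in randomized linear algebra [14].

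**Contributions.**

**(C1)** We find the exact number of terms that a stable unseeded KVNN needs. It follows that KVNN-S is optimal and that KVNN-LR admits no gap-free guarantee. A similar impossibility holds for principal component analysis (PCA).

**(C2)** We construct a seeded low-rank KVNN that is stable for every covariance.

**(C3)** We determine the optimal failure probability of seeded low-rank KVNNs, up to factors independent of the sample size.

## II. SPATIOTEMPORAL COVARIANCES

We observe $M$ independent windows of $T$ consecutive samples of an $N$-variate series, with $N\ge T\ge2$. Each window has law $\mathcal N(0,C)$ on $\mathbb R^{NT}$, and $C_s$ is the sample covariance. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_j$ for the $j$-th largest singular value.

### A. COVARIANCE MODELS

Let $\mathcal A\subseteq\mathbb R^{T\times T}$ be the space of temporal factors, with dimension $d$. Its symmetric and skew-symmetric parts have dimensions $d_+$ and $d_-$. We treat two models together.

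| Model | $\mathcal A$ | $d_+$ | $d_-$ | $d$ |
|---|---|---|---|---|
| Stationary | Toeplitz matrices | $T$ | $T-1$ | $2T-1$ |
| General | all matrices | $T(T+1)/2$ | $T(T-1)/2$ | $T^2$ |

The class $\mathcal C_\rho$ consists of the symmetric matrices
$$C=\sum_{j=1}^{\rho}A_j\otimes B_j,\qquad A_j\in\mathcal A,\quad B_j\in\mathbb R^{N\times N},\qquad I\preceq C\preceq3I .$$

Let $\mathcal P$ be the linear isometry with $\mathcal P(A\otimes B)=\mathrm{vec}(B)\,\mathrm{vec}(A)^\top$. The rank of $\mathcal P(C)$ is the *separation rank* of $C$.

Every symmetric $C$ splits as $C^++C^-$, where $C^+$ is a sum of products of two symmetric factors and $C^-$ is a sum of products of two skew-symmetric factors. The matrices $\mathcal P(C^+)$ and $\mathcal P(C^-)$ have orthogonal row spaces and orthogonal column spaces. A single nonzero symmetric product $A\otimes B$ is of one of these two types, because $A^\top\otimes B^\top=A\otimes B$ forces $(A^\top,B^\top)=\pm(A,B)$.

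### B. REPRESENTATION SCHEMES

A *representation* is a tuple $\mathcal K=(K_1,\dots,K_R)$ of symmetric matrices $K_r=A_r\otimes B_r$, possibly zero, with arbitrary real factors. Symmetry gives each term a real frequency response $h_r$. The Kronecker coVariance Filter (KVF) of [1] maps an input $x$ to
$$u=\sum_{r=1}^Rh_r(K_r)\,x .$$
We compare two tuples of matrices through the norm
$$\mathrm{dist}(\mathcal K,\mathcal K')=\max_{|a_r|\le1}\Big\|\sum_{r}a_r(K_r-K_r')\Big\|_2 .$$
This is the largest output difference on unit inputs over the simplest KVFs, those with responses $h_r(\gamma)=a_r\gamma$ and Lipschitz constant at most one.

A *scheme* consists of three objects:

- a random seed $\Omega$, independent of the data, whose law does not depend on $C$;
- a population representation $\mathcal K(C,\Omega)$;
- a sample representation $\hat{\mathcal K}$, which is any possibly randomized function of the windows and the seed.

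All three may depend on $M$ and on the parameters of the problem. The scheme is *unseeded* if $\Omega$ is constant, as in KVNN-S and KVNN-LR. It *fails at level $\theta$* if it is inaccurate or unstable, that is, if
$$\Big\|C-\sum_rK_r(C,\Omega)\Big\|_2>\theta\qquad\text{or}\qquad\mathrm{dist}\big(\hat{\mathcal K},\mathcal K(C,\Omega)\big)>\theta .\tag{1}$$
Let $p_M$ be the infimum of $\sup_{C\in\mathcal C_\rho}\mathbb P(\text{failure})$ over unseeded schemes with $R$ terms. Let $p_M^{\rm seed}$ be the infimum over all schemes with $R$ terms.

## III. SEEDED KRONECKER COVARIANCE NEURAL NETWORKS

We now define a randomized implementation, KVNN-R. Only the representation changes, while the filters, layers and training are those of [1].

Fix $2\le\rho\le R$ and a tolerance $\theta>0$, and set $\beta=\theta/(2\sqrt\rho)$. The seed $\Omega=[\omega_2,\dots,\omega_R]\in\mathbb R^{T^2\times(R-1)}$ has independent standard Gaussian entries. It is drawn once and stored with the network. The input is any symmetric matrix $C$.

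**Shrinkage.** Let $\mathcal S_j$ replace the singular values $\sigma_i$ of a matrix by $(\sigma_i-\sigma_{j+1})_+$. Set
$$\bar X=\mathcal S_\rho(\mathcal P(C))=X^++X^-,\qquad C_\rho=\mathcal P^{-1}(\bar X),$$
where the block $X^\pm$ comes from $\mathcal P(C^\pm)$. The ranks of the two blocks sum to at most $\rho$. If $C$ has separation rank at most $\rho$, then $C_\rho=C$.

**Sketching.** Let $X$ be either block. For $t>0$ and $k=1,\dots,R$, define
$$S_k(t)=\Big(I+t^{-2}\sum_{j=2}^kX\omega_j\omega_j^\top X^\top\Big)^{-1},\qquad e_k(t)=\sigma_2\big(S_k(t)^{1/2}X\big),$$
and let $e_0(t)=\sigma_1(X)$. The number $e_k(t)$ measures the error left when this block receives $k$ terms.

**Allocation.** The two blocks share the $R$ terms. Define
$$e(t)=\min_{0\le k\le R}\max\{e_k^+(t),e_{R-k}^-(t)\},\qquad\eta=\sup_{0<t\le\beta}t\Big(1-\frac{e(t)}\beta\Big).\tag{2}$$
We show below that $\eta>0$ almost surely. In each block, term $k$ receives the weight
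$$w_k=\min\big\{1,(e_{k-1}(\eta)/\beta-1)_+\big\}.$$

**Terms.** In each block, set
$$X_k=w_k\big(S_{k-1}(\eta)-S_k(\eta)\big)X\quad(2\le k\le R),\qquad E=X-\sum_{k=2}^RX_k,\qquad X_1=w_1\mathcal S_1(E).$$
The blocks fill the positions from opposite ends:
$$K_r(C)=\mathcal P^{-1}\big(X_r^++X^-_{R+1-r}\big),\qquad r=1,\dots,R.\tag{3}$$
The sample representation is $\hat K_r=K_r(C_s)$, with the same seed.

After one truncated SVD, the construction needs only matrices of size at most $R\times R$ and the scalar maximization in (2). The seed acts on the temporal side, so the network remains equivariant to relabeling the $N$ variables.

## IV. THEORETICAL ANALYSIS

We first treat unseeded schemes, then the stability of KVNN-R, and finally its optimality. All proofs are in the Appendix. The positive constants $c,c'$ may depend on $N,T,R,\rho,\theta$, but not on $M$.

### A. THE NUMBER OF TERMS

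**Theorem 1.** *Let $0<\theta\le1/25$.*

*(a) Suppose that $\rho\ge5$ and $R<d$, or that $\rho\ge3$ and $R<d_+$. Then, for every $M$,*
$$p_M\ge\tfrac12\qquad\text{and}\qquad p_M^{\rm seed}\ge cM^{-R}.$$
*This remains true if non-symmetric Kronecker terms are allowed.*

*(b) If $R\ge d$, then $p_M\le c'e^{-cM}$ for every $\rho$. In the stationary model, KVNN-S attains this bound.*

For $\rho\ge5$, a stable unseeded network therefore needs exactly $2T-1$ terms in the stationary model and $T^2$ in the general one. The constants $1/25$ and $1/2$ do not depend on the dimensions or on the sample size.

The reason is that $U\otimes U+V\otimes V$ is unchanged when the pair $(U,V)$ is rotated. Splitting this matrix into Kronecker products breaks the symmetry. As $U$ and $V$ range over $\mathcal A$, this cannot be done continuously with fewer than $d$ terms.

In particular, KVNN-LR satisfies no bound that is uniform over $\mathcal C_\rho$, as that of [1, Theorem 1] is, and replacing the SVD by another unseeded factorization does not help. The same holds for fixed filters and inputs. If $\mathrm{dist}>\theta$, then one of the $R$ single-term filters changes by more than $\theta/(R\sqrt{NT})$ on one of the $NT$ coordinate inputs.

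The condition $\rho\ge3$ is necessary. On $\mathcal C_2$, let $K_1$ be the Kronecker product of the two partial traces of $C$, divided by $\operatorname{tr}C$. Subtracting $K_1$ is one step of Gaussian elimination on $\mathcal P(C)$, so $K_2=C-K_1$ is a single product. Both terms are Lipschitz in $C$.

The argument also applies to spatiotemporal PCA.

**Corollary 1.** *Consider the covariances $C=I+\Gamma$, where $0\preceq\Gamma\preceq I$ has rank at most two. Consider any unseeded scheme that represents $\Gamma$ by $R<NT$ matrices of rank at most one, with accuracy in (1) measured against $\Gamma$. For every $M$, its worst-case failure probability at level $1/25$ is at least $1/2$.*

Thus rotating the components, dropping orthogonality, or using up to $NT-1$ of them cannot make PCA uniformly stable.

### B. STABILITY ANALYSIS

**Theorem 2.** *Let $2\le\rho\le R$, and let $C,C'$ be arbitrary symmetric matrices. Set $s=R-\rho+1$ and $\kappa=1+\|C\|_F/\beta$.*

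*(a) Almost surely, (3) is a representation and $\|C_\rho-\sum_rK_r(C)\|_F\le\theta$.*

*(b) There is a universal constant $c_0$ such that, for every $\varepsilon>0$,*
$$\mathbb P_\Omega\Big(\sum_r\|K_r(C)-K_r(C')\|_F>\varepsilon\Big)\le\rho^4\Big(\frac{c_0R^3\kappa^3\|C-C'\|_F}{\varepsilon}\Big)^{2s}.\tag{4}$$

*(c) Let $u_0$ and $u$ be the KVF outputs on $\mathcal K(C)$ and $\mathcal K(C')$. With probability at least $1-\delta$, simultaneously for all inputs $x$ and all $P$-Lipschitz frequency responses,*
$$\|u_0-u\|_2\le c_0PR^3\kappa^3\Big(\frac{\rho^4}{\delta}\Big)^{1/(2s)}\|C-C'\|_F\,\|x\|_2 .$$

Taking $C'=C_s$ gives the rate $\mathcal O_P(M^{-1/2})$, already for $R=\rho$. The singular values of $\mathcal P(C)$ may coincide or vanish, and $C$ need not have low separation rank. Since the bound is uniform over responses, it covers filters trained on the same data. It also applies to dependent or non-Gaussian windows, because only independence between the data and the seed is used.

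If $\theta$ is a fixed fraction of $\|C\|_F$, the factor multiplying $\|C-C'\|_F$ does not depend on $N$ or $T$. With $\log(\rho^4/\delta)$ spare terms, the confidence factor is at most $\sqrt e$.

### C. OPTIMAL FAILURE PROBABILITY

**Theorem 3.** *Let $3\le\rho\le R\le d_-$. There is $\theta_0>0$, independent of $M$, such that for every $0<\theta\le\theta_0$ and every $M$,*
$$c\,M^{-(R-\rho+1)}\le p_M^{\rm seed}\le c'M^{-(R-\rho+1)}.$$
*KVNN-R attains the upper bound.*

Each spare term is thus worth exactly one power of $M$. The term $X_1$ is essential here. It absorbs one direction missed by the sketch, so KVNN-R degenerates only when the sketch misses two directions at once. For $\rho\ge5$, Theorem 1 shows that the failure probability stays polynomial up to $R=d-1$ and becomes exponential at $R=d$.

## V. CONCLUSION

Without a seed, the size of a stable KVNN is set by the window length, even when the separation rank is five. With a seed, it is set by the separation rank and the desired confidence, at an exchange rate that we determined exactly for $R\le d_-$.

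For $d_-<R<d$ and $\rho\ge5$, our bounds only place the exponent between $R-\rho+1$ and $R$. The lower bounds are worst-case, and they do not cover population representations that depend on earlier data from the same process. We have not optimized the constants of KVNN-R or tested its forecasting accuracy.

## APPENDIX

We begin with three lemmas. The first collects standard facts.

**Lemma 1.**

*(i) If $h$ is $P$-Lipschitz and $H,H'$ are symmetric, then $\|h(H)-h(H')\|_F\le P\|H-H'\|_F$.*

*(ii) The map $\mathcal S_j$ is $(1+\sqrt j)$-Lipschitz in Frobenius norm.*

*(iii) Let $\phi$ be a continuous map from the unit sphere of a norm on $\mathbb C^{n+1}$ to $\mathbb C^n$. If $\phi(\zeta z)=\zeta^2\phi(z)$ whenever $|\zeta|=1$, then $\phi$ has a zero.*

*Proof.* (i) For eigenpairs $(a,v)$ of $H$ and $(a',v')$ of $H'$, we have $v^\top(h(H)-h(H'))v'=(h(a)-h(a'))v^\top v'$. Sum the squares over both eigenbases, as in [1, Lemma 1].

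(ii) Soft-thresholding singular values at a fixed level is a proximal map [15], hence nonexpansive. Assume $\sigma_{j+1}(X')\le\sigma_{j+1}(X)$. Thresholding $X'$ at $\sigma_{j+1}(X)$ instead of $\sigma_{j+1}(X')$ changes at most $j$ singular values, each by at most $\|X-X'\|_2$.

(iii) Otherwise, normalizing $\phi$ gives a map $S^{2n+1}\to S^{2n-1}$ that is equivariant for the cube roots of unity, acting by $\zeta$ and $\zeta^2$. Both actions are free. By Dold's Borsuk–Ulam theorem [16], an equivariant map $S^a\to S^b$ between free actions of a nontrivial finite group requires $a\le b$. ∎

Let $\mathcal F$ be a compact set of covariances $C\succeq I$. We call $\mathcal F$ *obstructed* if there is no continuous map $\mathcal L=(L_1,\dots,L_R)$ from $\mathcal F$ to tuples of real matrices such that every $C\in\mathcal F$ has a representation $\mathcal K$ with
$$\Big\|C-\sum_rK_r\Big\|_2\le2\theta,\qquad\mathrm{dist}(\mathcal L(C),\mathcal K)\le2\theta .\tag{5}$$

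**Lemma 2.** *Let $\theta\le1/2$ and let $\mathcal F$ be obstructed. Every unseeded scheme has worst-case failure probability at least $1/2$ on $\mathcal F$. If $\mathcal F$ is a Lipschitz image of a compact smooth manifold of dimension $2m$, every scheme has worst-case failure probability at least $cM^{-m}$ on $\mathcal F$.*

*Proof.* For $C,C'\in\mathcal F$, the sum of the two Kullback–Leibler divergences between the sample laws is
$$\tfrac M2\operatorname{tr}\big[(C-C')C'^{-1}(C-C')C^{-1}\big]\le\tfrac M2\|C-C'\|_F^2 .$$
By Pinsker's inequality, their total variation distance is at most $\frac12\sqrt M\|C-C'\|_F$.

Cover $\mathcal F$ by open Frobenius balls of radius $\varepsilon\le\theta/\sqrt M$, with centers $C_1,\dots,C_n\in\mathcal F$. We claim that, for every value of the seed,
$$\max_i\mathbb P_{C_i}(\text{failure}\mid\Omega)\ge\tfrac12(1-\varepsilon\sqrt M).\tag{6}$$

Suppose not, and set $\mathcal K_i=\mathcal K(C_i,\Omega)$. Inaccuracy is a deterministic event given the seed, so every $\mathcal K_i$ is accurate to within $\theta$. Let $\mathcal E_i$ be the event $\mathrm{dist}(\hat{\mathcal K},\mathcal K_i)\le\theta$. If balls $i$ and $j$ meet, then, conditionally on the seed,
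$$\mathbb P_{C_i}(\mathcal E_i)>\tfrac12(1+\varepsilon\sqrt M),\qquad\mathbb P_{C_i}(\mathcal E_j)>\tfrac12(1-\varepsilon\sqrt M).$$
The two events intersect, so $\mathrm{dist}(\mathcal K_i,\mathcal K_j)\le2\theta$.

Take a continuous partition of unity $(\lambda_j)$ subordinate to the cover, and set $\mathcal L(C)=\sum_j\lambda_j(C)\mathcal K_j$. If $\lambda_i(C)>0$, then $\mathcal K_i$ satisfies (5), by $\varepsilon\le\theta$ and convexity of the norm. This contradiction proves (6).

For an unseeded scheme, let $\varepsilon\to0$. For a seeded one, take $\varepsilon=\theta/\sqrt M$ and a cover with $n=\mathcal O(M^m)$. Averaging (6) over the seed gives $\sum_i\mathbb P_{C_i}(\text{failure})\ge1/4$, so some summand is at least $1/(4n)$. ∎

**Lemma 3.** *Let $G$ be a standard Gaussian $q\times(q+j-2)$ matrix, with $q\ge2$ and $j\ge1$. Then $\mathbb P(\sigma_{q-1}(G)\le v)\le q^2(qv^2)^j$ for every $v>0$.*

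*Proof.* On this event, there is a plane in $\mathbb R^q$ on which $\|y^\top G\|_2\le v\|y\|_2$. Take a $q\times2$ basis matrix of the plane and choose rows $a,b$ with the largest absolute minor. Change basis so that these rows form the identity. By Cramer's rule, all entries now have modulus at most one.

Hence rows $a$ and $b$ of $G$ both lie within $v\sqrt q$ of the span of the other rows. For a fixed pair $a,b$, that span has codimension $j$ almost surely. Conditionally on it, $2j$ independent standard Gaussians must lie in $[-v\sqrt q,v\sqrt q]$, which has probability at most $(qv^2)^j$. Sum over the pairs. ∎

### PROOF OF THEOREM 1

**Test functionals.** Let $A^\circ$ be the $N\times N$ matrix obtained by padding a $T\times T$ matrix $A$ with zeros. Write $\langle W,A\rangle=\sum_{ij}W_{ij}A_{ij}$, without conjugation. For $W\in\mathbb C^{T\times T}$, define
$$f_W(K)=\langle W\otimes W^\circ,K\rangle,\qquad g_W(K)=\langle W\otimes\overline W{}^\circ,K\rangle .$$
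Both have modulus at most $\|W\|_*^2\|K\|_2$. For real $A$ and $B$,
$$|f_W(A\otimes B)|=|g_W(A\otimes B)|,\qquad g_W(A\otimes A^\circ)=|\langle W,A\rangle|^2,\qquad g_W(I)=|\operatorname{tr}W|^2.\tag{7}$$

**The family.** Choose an $(R+1)$-dimensional subspace of $\mathcal A$, consisting of symmetric matrices if $R<d_+$. Let $Z=U+iV$ range over its complexification, with $\|Z\|_2=1$. Set
$$D_Z=\operatorname{Re}(Z\otimes\overline Z{}^\circ)=U\otimes U^\circ+V\otimes V^\circ,\qquad C_Z=2I+\tfrac12(D_Z+D_Z^\top).$$
Since $\|D_Z\|_2\le1$, we have $C_Z\in\mathcal C_5$, and $C_Z\in\mathcal C_3$ when $Z$ is symmetric. Moreover, $C_{\zeta Z}=C_Z$ for $|\zeta|=1$. Thus $\mathcal F=\{C_Z\}$ is a Lipschitz image of $\mathbb{CP}^R$, which has dimension $2R$.

For an integer $k$, define
$$W=W_Z=\frac{Z(Z^{\mathsf H}Z)^k}{\|Z(Z^{\mathsf H}Z)^k\|_*}.$$
This is continuous in $Z$, has nuclear norm one, and satisfies $W_{\zeta Z}=\zeta W_Z$. By Hölder's inequality and $\sigma_1(Z)=1$,
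$$\langle W,\overline Z\rangle=\frac{\sum_i\sigma_i(Z)^{2k+2}}{\sum_i\sigma_i(Z)^{2k+1}}\ge T^{-1/(2k+2)}.$$
By (7), $g_W(I)$ and $g_W(D_Z^\top)$ are nonnegative. Fixing $k$ large enough, we obtain for every $Z$
$$g_W(C_Z)\ge\tfrac12\big(|\langle W,U\rangle|^2+|\langle W,V\rangle|^2\big)\ge\tfrac14|\langle W,\overline Z\rangle|^2>\tfrac6{25}.\tag{8}$$

**The obstruction.** Suppose that a continuous $\mathcal L$ satisfies (5) on $\mathcal F$. The map with coordinates $\phi_r(Z)=f_{W_Z}(L_r(C_Z))$ satisfies $\phi(\zeta Z)=\zeta^2\phi(Z)$. By Lemma 1(iii), it vanishes at some $Z$.

Let $\mathcal K$ be the representation given by (5) at $C_Z$. Using (7) and $\phi(Z)=0$,
$$g_W(C_Z)\le2\theta+\sum_r|g_W(K_r)|=2\theta+\sum_r\big|f_W\big(K_r-L_r(C_Z)\big)\big|\le6\theta .\tag{9}$$
For the last step, choose the signs $a_r$ in the definition of dist to match the real parts, and then the imaginary parts. Each of the two sums of absolute values is at most $2\theta$.

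Since $\theta\le1/25$, (9) contradicts (8). So $\mathcal F$ is obstructed, and Lemma 2 gives (a). Symmetry of the terms was not used.

**Part (b).** Take an orthonormal basis $A_1,\dots,A_d$ of $\mathcal A$ made of symmetric and skew-symmetric matrices. Let $K_r(C)$ be the orthogonal projection of $C$ onto $A_r\otimes\mathbb R^{N\times N}$, and set any remaining terms to zero. These terms are symmetric and sum to $C$ on $\mathcal C_\rho$. Furthermore,
$$\mathrm{dist}(\mathcal K(C_s),\mathcal K(C))\le\sqrt d\,\|C_s-C\|_F .$$
Bernstein's inequality for the entries of $C_s$ gives the exponential bound. In the stationary model, the basis formed by the identity and the symmetric and skew lag shifts yields the terms of KVNN-S. ∎

### PROOF OF COROLLARY 1

Lemma 2 does not use the form of the terms, and its proof is unchanged when accuracy is measured against $C-I$. For unit vectors $z=a+ib\in\mathbb C^{R+1}\subseteq\mathbb C^{NT}$, set
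$$C_z=I+aa^\top+bb^\top,\qquad f_z(K)=z^\top Kz,\qquad g_z(K)=z^\top K\bar z .$$
Both functionals are bounded by $\|K\|_2$, and their moduli agree on real matrices of rank at most one. Also,
$$g_z(C_z-I)=|z^\top a|^2+|z^\top b|^2\ge\tfrac12|z^\top\bar z|^2=\tfrac12 .$$
If this family were not obstructed, the argument for (9) would give $1/2\le6/25$. ∎

### PROOF OF THEOREM 2

**The threshold is positive.** The matrices $S_k(t)$ satisfy $0\prec S_k(t)\preceq I$, decrease in $k$, and increase in $t$. Hence $e_k(t)$ is nonincreasing in $k$, and both $e_k(t)$ and $e(t)$ are continuous and nondecreasing in $t$.

Let a block $X$ have rank $q$ and compact SVD $U\Sigma V^\top$, and let $G_k=V^\top[\omega_2,\dots,\omega_k]$. Then
$$X^\top S_k(t)X=V\big(\Sigma^{-2}+t^{-2}G_kG_k^\top\big)^{-1}V^\top .$$
It follows that $e_k(t)\le t/\mu_k$, where
$$\mu_k=\begin{cases}0,&k<q,\\ \infty,&k\ge q,\ q\le1,\\ \sigma_{q-1}(G_k),&k\ge q\ge2.\end{cases}$$
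Consequently $e(t)\le t/\mu$, with
$$\mu=\max_{0\le k\le R}\min\{\mu_k^+,\mu_{R-k}^-\}.$$
Since $q^++q^-\le R$, we have $\mu>0$ almost surely. Taking $t=\frac12\beta\min(1,\mu)$ in (2) gives
$$\tfrac14\beta\min(1,\mu)\le\eta\le\beta .\tag{10}$$
For $0<t_0<\eta$, definition (2) provides $t>t_0$ with $e(t)<\beta$. By monotonicity and continuity, $e(\eta)\le\beta$.

**Part (a).** Here $S_k$ and $e_k$ are evaluated at $\eta$. By the Sherman–Morrison formula, $S_{k-1}-S_k$ has rank at most one. So every $X_k$ has rank at most one, and its row and column spaces lie in those of $X$. Therefore $\mathcal P^{-1}(X_k)$ is a symmetric Kronecker product.

Since $e(\eta)\le\beta$, there is $k$ with $e_k^+\le\beta$ and $e_{R-k}^-\le\beta$. Then $w_j^+=0$ for $j>k$, and $w_j^-=0$ for $j>R-k$. At most one summand in (3) is nonzero, so (3) is a representation.

In each block, $E=\bar SX$ with
$$\bar S=I-\sum_{k\ge2}w_k(S_{k-1}-S_k),\qquad0\preceq\bar S\preceq I .$$
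The error of the block is $E-w_1\mathcal S_1(E)$, which has rank at most $q$. Let $j$ be the first index with $e_j\le2\beta$.

If $j=0$, the error has spectral norm at most $\|X\|_2\le2\beta$. If $j\ge1$, then $w_1=\dots=w_j=1$, so $\bar S^2\preceq\bar S\preceq S_j$. The error then has spectral norm $\sigma_2(E)\le e_j\le2\beta$. The errors of the two blocks are orthogonal, so the total Frobenius error is at most $2\beta\sqrt\rho=\theta$.

**A deterministic perturbation bound.** Primes denote quantities computed from $C'$. Set
$$\Delta=\bar X-\bar X',\qquad D=\|\Delta\|_F+\|\Delta\Omega\|_F,\qquad\lambda=\kappa D/\eta .$$
In each block, $\|X-X'\|_F$ and $\|(X-X')\Omega\|_F$ are at most $D$. Also, $\|X\|_F\le(\kappa-1)\beta$ and $D\le\lambda\beta$.

Let $Y=X[\omega_2,\dots,\omega_k]$. The matrix $S_k(t)^{1/2}$ is the upper left block of $h(H/t)$, where
$$H=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad h(\gamma)=(1+\gamma^2)^{-1/2}.$$
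Since $h$ is $\frac12$-Lipschitz, Lemma 1(i) gives $\|S_k(t)^{1/2}-S_k'(t)^{1/2}\|_2\le D/t$. For $t\le\beta$, it follows that
$$|e_k(t)-e_k'(t)|\le(\kappa-1)\beta D/t+D\le\kappa\beta D/t .$$
The same bound holds for $k=0$, and hence for $e(t)$. By (2), $|\eta-\eta'|\le\kappa D$.

The eigenvalues of $S_k'(t)^{1/2}$ have the form $t/\sqrt{t^2+y^2}$, with eigenvectors independent of $t$. This function of $t$ is nondecreasing and at most one, and its ratio to $t$ is decreasing. Its values at $\eta$ and $\eta'$ therefore differ by at most $|\eta-\eta'|/\max(\eta,\eta')\le\lambda$. We obtain
$$\|S_k(\eta)^{1/2}-S_k'(\eta')^{1/2}\|_2\le2\lambda,\qquad\|S_k(\eta)-S_k'(\eta')\|_2\le4\lambda .$$
The first inequality gives $|e_k(\eta)-e_k'(\eta')|\le2\lambda\kappa\beta$, so $|w_k-w_k'|\le2\lambda\kappa$. For $k\ge2$, changing the three factors of $X_k$ one at a time yields
$$\|X_k-X_k'\|_F\le(2\lambda\kappa+8\lambda)\|X\|_F+D\le10\lambda\kappa^2\beta .$$
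Thus $\|E-E'\|_F\le10R\lambda\kappa^2\beta$, and Lemma 1(ii) gives $\|X_1-X_1'\|_F\le(20R+2)\lambda\kappa^2\beta$. Summing over both blocks and using (10),
$$\sum_r\|K_r(C)-K_r(C')\|_F\le60R\lambda\kappa^2\beta\le\frac{240R\kappa^3D}{\min(1,\mu)} .\tag{11}$$

**The tail of $\mu$.** Let $\bar V=[V^+,V^-]$ and $G=\bar V^\top\Omega$. The columns of $\bar V$ are orthonormal, so $G$ is standard Gaussian and the two blocks are independent.

Fix $v>0$. In each block, let $j^\pm$ count the indices $k\in\{q^\pm,\dots,R\}$ with $\mu_k^\pm\le v$. Since $\mu_k$ is nondecreasing in $k$, Lemma 3 gives
$$\mathbb P(j^\pm\ge j)\le\rho^2(\rho v^2)^j,\qquad0\le j\le s .$$
If $j^++j^-\le R-\rho$, then the choice $k=q^++j^+$ shows that $\mu>v$. So $\mu\le v$ implies $j^+\ge j$ and $j^-\ge s-j$ for some $j\in\{0,\dots,s\}$. Therefore
$$\mathbb P(\mu\le v)\le a(\rho v^2)^s,\qquad a=(s+1)\rho^4 .\tag{12}$$

**Parts (b) and (c).** We may assume $\Delta\ne0$. Set
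$$\xi=D/\|\Delta\|_F,\qquad\xi_\perp=1+\|\Delta(I-\bar V\bar V^\top)\Omega\|_F/\|\Delta\|_F .$$
Then $\xi_\perp$ is independent of $G$, and $\xi\le\xi_\perp+\|G\|_F$. Hence
$$\frac{\xi}{\min(1,\mu)}\le\xi+\frac{\xi_\perp}{\mu}+\frac{\|G\|_F}{\mu}.\tag{13}$$
If $\bar X=0$, then $\mu=\infty$ and only the first summand is present.

The variable $\|\Delta\Omega\|_F^2/\|\Delta\|_F^2$ is a convex combination of $\chi^2_{R-1}$ variables. Since $s\le R$, its $s$-th moment is at most $(3R)^s$. Thus $\mathbb E\xi^{2s}\le(9R)^s$, and likewise $\mathbb E\xi_\perp^{2s}\le(9R)^s$. Markov's inequality and (12) give
$$\mathbb P(\xi>t/3)\le(81R/t^2)^s,\qquad\mathbb P(\xi_\perp/\mu>t/3)\le a(81R^2/t^2)^s .$$

For the last summand, $\mu$ is homogeneous of degree one in $G$, so $\mu/\|G\|_F$ is independent of $\|G\|_F$. Since $\mathbb P(\|G\|_F\le\sqrt2R)\ge1/2$,
$$\mathbb P(\|G\|_F/\mu>t/3)\le2\,\mathbb P(\mu\le3\sqrt2R/t)\le2a(18R^3/t^2)^s .$$

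Using $4a\le8^s\rho^4$, the left side of (13) exceeds $t$ with probability at most $\rho^4(26R^{3/2}/t)^{2s}$. Lemma 1(ii) gives $\|\Delta\|_F\le2\sqrt R\,\|C-C'\|_F$. Together with (11), this proves (4) with $c_0=240\cdot26\cdot2$.

Finally, the terms are symmetric, so Lemma 1(i) gives
$$\|u_0-u\|_2\le P\sum_r\|K_r(C)-K_r(C')\|_F\,\|x\|_2 .$$
Setting the right side of (4) equal to $\delta$ proves (c). ∎

### PROOF OF THEOREM 3

Let $s=R-\rho+1$.

**Upper bound.** On $\mathcal C_\rho$, KVNN-R is almost surely accurate by Theorem 2(a). Since $\mathrm{dist}(\mathcal K,\mathcal K')\le\sum_r\|K_r-K_r'\|_F$, we can bound the probability of instability by (4), conditionally on the data, with $C'=C_s$ and $\varepsilon=\theta$. Uniformly on $\mathcal C_\rho$, we have $\|C\|_F\le3\sqrt{NT}$ and $\mathbb E\|C_s-C\|_F^{2s}=\mathcal O(M^{-s})$. The failure probability is therefore $\mathcal O(M^{-s})$.

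**Lower bound.** The hypotheses give $s+2\le d_-$ and $\rho-3\le d_+-1$. In $\mathcal A$, choose orthonormal skew-symmetric matrices $J_1,\dots,J_{s+2}$ and orthonormal traceless symmetric matrices $F_1,\dots,F_{\rho-3}$. Write $J(z)=\sum_iz_iJ_i$. For a unit vector $z=a+ib\in\mathbb C^{s+2}$, define
$$C_z=2I+\frac1{2\rho}\sum_jF_j\otimes F_j^\circ+\frac12\big(J(a)\otimes J(a)^\circ+J(b)\otimes J(b)^\circ\big).$$
Then $C_z\in\mathcal C_\rho$, and $C_{\zeta z}=C_z$ for $|\zeta|=1$.

Let $\mathcal F=\{C_z:z^\top z=0\}$. The constraint means that $a\perp b$ and $\|a\|_2^2=\|b\|_2^2=1/2$. Hence $C_z$ is an affine function of the orthogonal projector onto $\operatorname{span}(a,b)$. So $\mathcal F$ is a Lipschitz image of the Grassmannian of planes in $\mathbb R^{s+2}$, which has dimension $2s$. By Lemma 2, it suffices to show that $\mathcal F$ is obstructed for small $\theta$.

Write $f_z,g_z$ for the test functionals with $W=J(z)$. They vanish on products of symmetric factors. When $z^\top z=0$, we have $z^\top a=1/2$ and $z^\top b=i/2$, so
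$$f_z(C_z)=0,\qquad g_z(C_z)=\tfrac14 .\tag{14}$$

Suppose that a continuous $\mathcal L$ satisfies (5) on $\mathcal F$, and extend it continuously to all matrices by Tietze's theorem. Apply Lemma 1(iii), on the unit sphere of $\mathbb C^{s+2}$, to the $s+1$ functions
$$z^\top z\qquad\text{and}\qquad\sum_{r=1}^Rr^kf_z(L_r(C_z)),\quad k=1,\dots,s .$$
They have a common zero $z$, and $C_z\in\mathcal F$. Let $\mathcal K$ be given by (5) at $C_z$, and set $y_r=f_z(K_r)$. Below, implied constants depend only on $N,T,R$.

The part $C_z^+$ does not depend on $z$ and has separation rank exactly $\rho-2$. For small $\theta$, accuracy in (5) therefore forces at least $\rho-2$ of the terms to be nonzero products of symmetric factors. Consequently, at most $R-\rho+2=s+1$ of the numbers $y_r$ are nonzero.

Next, we have
$$\sum_{r=1}^Rr^ky_r=\mathcal O(\theta),\qquad k=0,1,\dots,s .$$
For $k=0$, this follows from (14) and the first inequality in (5). For $k\ge1$, it follows from the choice of $z$ and the second inequality in (5). Any $s+1$ columns of the matrix $(r^k)$ form an invertible Vandermonde matrix, and there are finitely many choices of columns. Hence $\sum_r|y_r|=\mathcal O(\theta)$.

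On the other hand, (7) and (14) give
$$\sum_r|y_r|=\sum_r|g_z(K_r)|\ge\tfrac14-\mathcal O(\theta).$$
This is a contradiction for all sufficiently small $\theta$. ∎
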